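\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Mp}{\mathrm{Mp}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\tU}{\widetilde{\mathrm{U}}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\textbf{Steering Is Complete for the Lorentz Group: Distributional Kernels in Any Number of Vector Variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}
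\maketitle

\begin{abstract}
We solve the steerability constraint of $\SO^+(p,q)$, and in particular of the Lorentz group, for kernels that are distributions in any number of vector variables with values in a finite-dimensional tensor representation. These are the kernels of multilinear equivariant layers. No assumption is made on their support. We prove that the kernels obtained by steering along regular orbits span a weakly dense subspace, and that every solution is a finite sum of polynomial covariants multiplied by invariant distributions. For tempered kernels we give a formula for the general solution in terms of freely chosen, though not unique, distributions. The proofs use the metaplectic group, which commutes with $\SO^+(p,q)$. Both the density and the decomposition fail when the Lorentz group acts on two spinor variables in place of vectors.
\end{abstract}

\tableofcontents

\section{Introduction}

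A network that processes relativistic fields should behave in the same way in every inertial frame. For a convolutional layer this is a linear condition on the kernel, and there is a direct way to produce solutions. One chooses a value at one point, invariant under the stabilizer of that point, and transports it along the orbit. Garbarz \cite{Garbarz} used this procedure, called \emph{steering}, to write explicit kernels for the rotation groups and for the massive and massless orbits of the Lorentz group.

For a compact group, averaging shows that every solution is a limit of combinations of steered kernels. The Lorentz group has no such average. Moreover, its null orbits are not closed and their stabilizers are not reductive. A kernel may be concentrated on the light cone and carry transverse derivatives, or it may be concentrated at the origin and act as a differential operator. In \cite{Garbarz} the translations in the massless little group are set aside, and differential operators are not treated. When a layer couples several inputs the difficulty grows, because the singular configurations then form continuous families of orbits.

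We show that steering nevertheless misses nothing. For vector variables and finite-dimensional tensor types, all singular kernels are limits of kernels steered along regular orbits. They also have the same finite list of tensor structures as the polynomial solutions.

\subsection{The steerability constraint}

Let $E=\R^{p,q}$ have dimension $d=p+q\geq1$ and metric $\eta=\mathrm{diag}(1_p,-1_q)$. Let $G=\SO^+(p,q)$ be the identity component of $\OO(p,q)$, and let $G_c=\SO(p)\times\SO(q)$. Minkowski space is the case $(p,q)=(1,3)$.

Consider a continuous $n$-linear layer that takes smooth compactly supported feature maps $F_j:E\to V_j$ to a continuous feature map with values in $V_{\rm out}$. If it commutes with translations, the Schwartz kernel theorem gives
\[
F_{\rm out}(y)=\int K(x_1,\dots,x_n)\,\big(F_1(y-x_1)\otimes\dots\otimes F_n(y-x_n)\big)\,dx .
\]
Here $K$ is a distribution on $X=E^n$ with values in $W=\mathrm{Hom}(V_1\otimes\dots\otimes V_n,V_{\rm out})$. Writing $\rho$ for the representation on $W$, the layer is $G$-equivariant exactly when
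\begin{equation}\label{constraint}
K(gx_1,\dots,gx_n)=\rho(g)K(x_1,\dots,x_n),\qquad g\in G .
\end{equation}
We call such a $K$ \emph{steerable}. Ordinary convolutions have $n=1$. The $(n+1)$-point functions of a relativistic quantum field theory obey the same equation.

Throughout, $W$ is a \emph{tensor representation}, meaning a subrepresentation of a finite sum of tensor powers of $E_\CC$. Such representations are completely reducible.\footnote{Spinor feature maps of $\mathrm{SL}(2,\CC)$ are covered. The element $-1$ acts trivially on $X$, so $K$ takes values in the subspace of $W$ fixed by $-1$, which is a tensor representation. Real kernels are obtained by taking real parts.} Test functions take values in $W^*$. Weak topologies are defined by compactly supported test functions for general distributions, and by Schwartz functions for tempered ones.

We view $x\in X$ as a $d\times n$ matrix with columns $x_j$, with upper $p\times n$ block $x'$ and lower $q\times n$ block $x''$. Its Euclidean norm is $|x|$. Its Gram matrix is
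\[
\Gamma(x)=x^T\eta x=x'^Tx'-x''^Tx''\in\Sym_n .
\]
We call $v\in X$ \emph{regular} if $\Gamma(v)$ has the largest possible rank, $\min(n,d)$. Almost every point is regular. If $v$ is regular, with stabilizer $G_v$, and $w\in W^{G_v}$, the \emph{steered kernel} with value $w$ at $v$ is
\begin{equation}\label{steered}
K_{v,w}(\varphi)=\int_{G/G_v}\langle\rho(g)w,\varphi(gv)\rangle\,dg .
\end{equation}

A polynomial solution of \eqref{constraint} is called a \emph{covariant}. Covariants are built from the vectors $x_j$, the metric and the Levi-Civita tensor. They form a finitely generated module over the polynomials in $\Gamma$ \cite{GW}, and we fix generators $P_1,\dots,P_s$. Our aim is to describe all solutions of \eqref{constraint} in terms of the $K_{v,w}$ and in terms of the $P_a$.

\subsection{Related work}

Steerable CNNs were introduced in \cite{CW}, and the reduction to a stabilizer appears in \cite{CGW}. For compact groups the constraint is solved in \cite{LW}. Distributional kernels and steerable differential operators are studied in \cite{JW}. Lorentz-equivariant architectures were proposed in \cite{Bog,Zh}.

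For one vector variable the distribution theory is classical. Meth\'ee \cite{Me} and Tengstrand \cite{Te} described the invariant distributions. Oksak and Todorov \cite{OT} decomposed Lorentz covariant distributions into covariants; see \cite{So} for other classes of generalized functions and \cite{KV} for kernels supported on the cone. For compact groups the decomposition is due to Oksak \cite{Ok}, see also \cite{Sa}. The corresponding question for adjoint actions is studied in \cite{Bo}.

For several four-vectors, the descriptions that we know require support conditions. If one vector is confined to a region $x^2\geq\mu^2>0$ of the forward cone, a reduction due to Hepp leads back to the rotation group \cite{Zi77}. Spectral conditions are imposed in \cite{Zi07}. Ziemian \cite{Zie} studied the extension of invariant distributions from the set of orbits of maximal dimension.

The closest result without support conditions is the theorem of Kudla and Rallis \cite{KR}, extended to other classical groups by Zhu \cite{Zhu}. It says that the scalar tempered distributions invariant under the \emph{full} group $\OO(p,q)$ form the closed span of the metaplectic translates of $\delta$. We take from these papers and from Howe \cite{Ho} the idea of studying the solution space as a representation of the metaplectic group. What we add is the treatment of arbitrary tensor types and of the identity component, and the exact decomposition into covariants with no derivatives left over. The identity component matters in practice, since a retarded kernel is not invariant under time reversal.

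\section{A complete solution}

The following results hold for every signature $(p,q)$, every $n\geq1$ and every tensor representation $W$.

\begin{theorem}\label{thmA}
The kernels $K_{v,w}$, with $v$ regular and $w\in W^{G_v}$, span a weakly dense subspace of the steerable distributions. Smooth steerable functions of polynomial growth are weakly dense in the tempered steerable distributions.
\end{theorem}

\begin{theorem}\label{thmB}
A $W$-valued distribution $K$ on $E^n$ is steerable if and only if
\begin{equation}\label{decomposition}
K=\sum_{a=1}^s P_a\,T_a
\end{equation}
with $G$-invariant scalar distributions $T_a$. If $K$ is tempered, the $T_a$ can be chosen tempered.
\end{theorem}

Theorem~\ref{thmC} below also solves the invariance condition on the tempered coefficients $T_a$.

The argument has three stages. We first show that the limits of steered kernels form a space preserved by the metaplectic group. Steering in the first variable, together with induction on $n$, then shows that any missing kernels would produce a finite-dimensional representation of that group, and a Gaussian integral rules this out. Finally, a closed range theorem turns limits into finite sums of derivatives, and a chain rule removes the derivatives.

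\subsection{Tools}

We use the first fundamental theorems of invariant theory for the orthogonal, special orthogonal and general linear groups, and the finite generation of modules of covariants \cite{GW}. We also use three analytic results.

\begin{enumerate}
\item[(A)] If a compact group acts linearly on $\R^N$, every invariant Schwartz function is a Schwartz function of a finite set of generators of the invariant polynomials. This is the Schwartz version \cite[Section 6]{ADR} of a theorem of G.~Schwarz.

\item[(B)] Let $Y,Z$ be compact connected real analytic manifolds. If $\Delta\not\equiv0$ is analytic on $Y$, then $f\mapsto\Delta f$ is a topological embedding of $C^\infty(Y)$ into itself (\L ojasiewicz, see \cite{Ma}). If $\pi:Y\to Z$ is analytic and onto, then $f\mapsto f\circ\pi$ is a topological embedding of $C^\infty(Z)$ into $C^\infty(Y)$ (Glaeser \cite{Gl}, see \cite{BM}). Both statements are inequalities between $C^j$ norms. Applying them to scalar components shows that they hold for functions with values in a Fr\'echet space.

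\item[(C)] Consider smooth Fr\'echet representations of moderate growth of a real reductive group. One is called \emph{Casselman--Wallach} if its vectors that are finite under a maximal compact subgroup have finite multiplicities and are finitely generated under the Lie algebra. Such a representation has finite length. Any continuous injective intertwiner from it into a smooth Fr\'echet representation of moderate growth is a topological embedding. (Apply \cite[Theorem 11.6.7]{Wa} to the closure of the image.)
\end{enumerate}

\subsubsection*{The metaplectic group}

Regard $\CC^n$, with basis $\be_1,\dots,\be_n$, as a real symplectic space with form $\mathrm{Im}(\bar\ell\cdot\ell')$. For $\ell\in\CC^n$ define the $E$-valued operator
\[
Q_\ell=\sum_j\big((\mathrm{Re}\,\ell_j)\,x_j-i(\mathrm{Im}\,\ell_j)\,\nabla_j\big),\qquad \nabla_j^\mu=\eta^{\mu\nu}\frac{\partial}{\partial x_j^\nu}.
\]
Let $\Mp$ be the metaplectic double cover of the symplectic group. Its maximal compact subgroup is $\tU(n)=\{(k,\zeta):k\in\mathrm U(n),\ \zeta^2=\det k\}$. We recall the standard properties of the oscillator representation $\omega$ of $\Mp$ on $\cS(X)$ \cite{Fo,Ho}.

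The representation is smooth and of moderate growth, it commutes with $\OO(p,q)$, and
\begin{equation}\label{intertwine}
\omega(g)Q_\ell\,\omega(g)^{-1}=Q_{g\ell}.
\end{equation}
Up to scalars, the stabilizer of $\R^n$ acts by products of the substitutions $x\mapsto xA$, $A\in\GL_n(\R)$, and the multiplications by $e^{i\tr B\Gamma}$, $B\in\Sym_n$. The group $\tU(n)$ acts by fractional Fourier transforms. On distributions we write $gT=T\circ\omega(g)^{-1}$.

The space of polynomials times $e^{-|x|^2/2}$ is dense in $\cS(X)$. Creation operators identify it with $\CC[z',z'']$, where $z',z''$ have the shapes of $x',x''$. In this model:
\begin{itemize}
\item $\tU(n)$ acts by $\det^{(p-q)/2}$ times the natural action in which each row of $z'$ spans $\CC^n$ and each row of $z''$ spans its dual;
\item the complexified Lie algebra of $\Mp$ contains operators which multiply by the entries of $z'^Tz'$ and $z''^Tz''$, up to terms that lower the degree;
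\item the boosts of $G$ act, up to sign, by
\begin{equation}\label{boost}
\xi_{\mu a}=\sum_j\Big(x'_{\mu j}\frac{\partial}{\partial x''_{aj}}+x''_{aj}\frac{\partial}{\partial x'_{\mu j}}\Big)
=\sum_j\Big(\frac{\partial^2}{\partial z'_{\mu j}\partial z''_{aj}}-z'_{\mu j}z''_{aj}\Big).
\end{equation}
\end{itemize}

Let $\cK(W)$ be the space of tempered steerable kernels. Let $\Theta_W$ be the quotient of $\cS(X,W^*)$ by the test functions on which all these kernels vanish. It is a representation of $\Mp$ with dual $\cK(W)$. The next lemma and its proof are a special case of Howe's finiteness argument \cite{Ho}.

\begin{lemma}\label{finite}
$\Theta_W$ is a Casselman--Wallach representation. Its $\tU(n)$-finite vectors are the classes of the elements of $\CC[z',z'']\otimes W^*$.
\end{lemma}

\begin{proof}
Filter the image of $\CC[z',z'']\otimes W^*$ by degree. By \eqref{boost} and averaging over $G_c$, the associated graded space is a quotient of
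\[
\big(\CC[z',z'']/(z'z''^T)\otimes W^*\big)^{G_c}.
\]
The entries of $z'z''^T$ generate the $\mathrm U(n)$-invariants, so each $\tU(n)$-type has finite multiplicity in this space. The entries of $z'^Tz'$ and $z''^Tz''$ generate the $\OO(p)\times\OO(q)$-invariants, so the space is a finite module over the algebra they generate. Hence the image is finitely generated under the Lie algebra. It is dense and has finite multiplicities, so it contains all $\tU(n)$-finite vectors.
\end{proof}

\subsection{Scalars that see an orientation}

The Gram matrix does not distinguish the future from the past, so we need some further scalars. Let $\chi_0=1$. Let $\chi_+$ and $\chi_-$ be the characters of $\OO(p,q)/G$ that restrict to the determinants of the two factors of $\OO(p)\times\OO(q)$. A scalar distribution has \emph{type} $\tau\in\{0,+,-\}$ if it transforms by $\chi_\tau$. Put
\[
r_0=0,\qquad r_+=p,\qquad r_-=q .
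\]
We use $\tau=0$ always, and $\tau=\pm$ only when $1\leq r_\tau\leq n$.

Let $\Omega_r\subset\Sym_r$ be the cone of positive definite matrices. Let $\Sigma_r$ be the Fr\'echet space of restrictions to $\Omega_r$ of Schwartz functions, with $\Sigma_0=\CC$. For $h\in C_c^\infty(\Omega_{r_\pm})$ define
\[
\sigma^+_h(x)=\sgn(\det x')\,h(\Gamma(x))\ \text{ on }E^p,\qquad
\sigma^-_h(x)=\sgn(\det x'')\,h(-\Gamma(x))\ \text{ on }E^q .
\]
The determinants do not vanish on the supports. These functions are therefore smooth and of type $\pm$, and all their derivatives have polynomial growth. For Minkowski space, $\sigma^+_h(x)=\sgn(x^0)h(x^2)$. For a Schwartz function $\psi$, define $M_\pm\psi$ on the cone by
\begin{equation}\label{defM}
\int\sigma_h^\pm(x)\,\psi(x)\,dx=\int h(S)\,M_\pm\psi(S)\,dS .
\end{equation}

\begin{lemma}\label{base}
Let $\tau=\pm$ and $r=r_\tau$. Then $M_\tau$ maps $\cS(E^r)$ continuously onto $\Sigma_r$. The tempered distributions of type $\tau$ on $E^r$ are exactly those that factor through $M_\tau$. In particular the $\sigma_h^\tau$ are weakly dense among them.
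\end{lemma}

\begin{proof}
By symmetry take $\tau=+$. Both $M_+$ and the distributions of type $+$ depend only on the component of $\psi$ that transforms by $\det$ under $\OO(p)$, so let $\psi$ be of this kind.

Add a real variable $t$ which also transforms by $\det$. By (A), the invariant function $te^{-t^2}\psi$ is a Schwartz function of $x'^Tx'$, $t\det x'$, $t^2$ and $x''$. Differentiate at $t=0$ and substitute $x'^Tx'=\Gamma+x''^Tx''$. This gives
\begin{equation}\label{normalform}
\psi(x)=\det x'\;u(\Gamma(x),x''),\qquad u\in\cS(\Sym_p\times\R^{q\times p}).
\end{equation}
Conversely, every such $u$ defines a Schwartz function $\psi$. In polar coordinates $x'=kA^{1/2}$ we have $dx'=c\,(\det A)^{-1/2}dA\,dk$. Hence
\[
M_+\psi=c\,m|_{\Omega_p},\qquad m(S)=\int u(S,x'')\,dx'' .
\]
So $M_+$ maps onto $\Sigma_p$, and it is continuous by the closed graph theorem. By \eqref{defM}, every functional that factors through it has type $+$.

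Now let $T$ have type $+$ and suppose that $M_+\psi=0$. We show that $T(\psi)=0$. Let $C_{\mu j}$ be the cofactors of $x'$. The boost $\xi_{\mu a}$ annihilates $\Gamma$. It also annihilates $C_{\mu j}$, which does not involve row $\mu$. Therefore, for any Schwartz function $f$,
\[
\sum_\mu\xi_{\mu a}\big(C_{\mu j}\,f(\Gamma,x'')\big)=\det x'\;\frac{\partial f}{\partial x''_{aj}}(\Gamma,x''),
\]
and $T$ vanishes on this function. Let $\beta_\epsilon(x'')=\epsilon^{-pq}\beta(x''/\epsilon)$, where $\beta$ is a compactly supported smooth function of integral one. The function $u-m\beta_\epsilon$ has zero integral in $x''$, so it is a sum of $x''$-derivatives of Schwartz functions. It follows that
\[
T(\psi)=T\big(\det x'\;m(\Gamma)\,\beta_\epsilon(x'')\big).
\]
On the support of $\beta_\epsilon$, the matrix $\Gamma(x)$ is within $O(\epsilon^2)$ of $x'^Tx'\in\overline{\Omega_p}$, where $m$ vanishes with all its derivatives. By Taylor's formula, each derivative of $m$ at $\Gamma(x)$ is $O(\epsilon^N(1+|x'|)^{-N})$ for every $N$. The last test function therefore tends to zero in $\cS$, and $T(\psi)=0$. The density statement follows from Hahn--Banach.
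\end{proof}

We extend $M_\tau$ to $\cS(X)$ by first setting $x_{r+1}=\dots=x_n=0$, where $r=r_\tau$, and we put $M_0\psi=\psi(0)$. Define
\[
R_\tau:\cS(X)\to C^\infty(\tU(n),\Sigma_r),\qquad R_\tau\psi(k)=M_\tau(\omega(k)\psi).
\]
A continuous functional $\Phi$ on the target is a tempered distribution on $\tU(n)\times\Sym_r$ supported in $\tU(n)\times\overline{\Omega_r}$. For every $\Phi$, the distribution $\Phi\circ R_\tau$ is $G$-invariant. Let $\cI_\tau$ be the space of these distributions.

\begin{theorem}\label{thmC}
For every signature, every $n\geq 1$ and every tensor representation $W$, the tempered solutions of \eqref{constraint} are exactly the distributions
\begin{equation}\label{general}
K(\varphi)=\sum_{a=1}^s\sum_\tau\Phi_{a,\tau}\big(R_\tau\langle P_a,\varphi\rangle\big),
\end{equation}
where the $\Phi_{a,\tau}$ are arbitrary continuous functionals on $C^\infty(\tU(n),\Sigma_{r_\tau})$.
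\end{theorem}

We will need to know how $R_\tau$ behaves under all of $\Mp$. For an isotropic subspace $I\subset\CC^n$ of real dimension $n-r$, let $\cT_\tau(I)$ consist of the tempered distributions of type $\tau$ that vanish on $Q_\ell^\mu\cS(X)$ for all $\ell\in I$ and all $\mu$. By \eqref{intertwine},
\begin{equation}\label{permute}
g\,\cT_\tau(I)=\cT_\tau(gI).
\end{equation}
Let $I_r$ be the real span of $\be_{r+1},\dots,\be_n$. The elements of $\cT_\tau(I_r)$ have the form $T_0(x_1,\dots,x_r)\,\delta(x_{r+1},\dots,x_n)$. By Lemma~\ref{base} they are exactly the distributions that factor through $M_\tau$.

Consequently the stabilizer $H_r\subset\Mp$ of $I_r$ preserves $\ker M_\tau$ and acts smoothly on $\Sigma_r$. The formula $R_\tau\psi(g)=M_\tau(\omega(g)\psi)$ then defines an intertwiner into the smoothly induced representation
\[
\mathcal V_\tau=\mathrm{Ind}_{H_r}^{\Mp}\Sigma_r .
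\]
Since $\Mp=H_r\tU(n)$, this representation has moderate growth, and restriction identifies it with a closed subspace of $C^\infty(\tU(n),\Sigma_r)$.

\subsection{Limits of steered kernels}

An \emph{elementary scalar} is a function
\[
\theta(x)=e^{i\tr B\Gamma(x)}\,\sigma(xA),\qquad B\in\Sym_n,\quad A\in\GL_n(\R),
\]
where $\sigma$ is either $1$ or some $\sigma_h^\pm$ evaluated on the first $r_\pm$ columns. Let $\cC(W)\subset\cK(W)$ be the weakly closed span of the products $P\theta$, with $P$ a covariant and $\theta$ elementary.

We first describe the regular set. Let $v$ be regular. Its columns span a nondegenerate subspace, whose orthogonal complement we denote by $v^\perp$. By Witt's theorem, the fibre of $\Gamma$ through $v$ is one orbit of $\OO(p,q)$, hence a finite union of closed $G$-orbits. The matrices $A^T\Gamma(v)A$ with $A$ near $1$ fill a neighbourhood of $\Gamma(v)$ among symmetric matrices of the same rank. Over a small connected neighbourhood $\mathcal O$ there is thus a smooth section $v(S)=vA(S)$, with constant stabilizer, and
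\begin{equation}\label{product}
\Gamma^{-1}(\mathcal O)\simeq\mathcal O\times\OO(p,q)v .
\end{equation}
In these coordinates Lebesgue measure is the product of a measure on $\mathcal O$ and the invariant measure on the orbit.

\begin{lemma}\label{closure}
The space $\cC(W)$ contains every steerable Borel function of polynomial growth, and it is stable under $\Mp$.
\end{lemma}

\begin{proof}
Let $\varphi$ annihilate $\cC(W)$. The image under $\Gamma$ of the finite measure $\langle P,\varphi\rangle\sigma(xA)\,dx$ has zero Fourier transform, so it vanishes. Hence $\cC(W)$ contains
\begin{equation}\label{borel}
P(x)\,\sigma(xA)\,u(\Gamma(x))
\end{equation}
for every bounded Borel function $u$. Let $F$ be a steerable Borel function of polynomial growth. By dominated convergence we may assume that $F$ vanishes outside $\Gamma^{-1}(\mathcal O)$, with $\mathcal O$ as small as we like. We show that $F$ is then a finite sum of functions \eqref{borel}.

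We have $G_v=\SO^+(v^\perp)$. Its invariant tensors are generated by the $v_j$ and by the inverse metric and volume tensor of $v^\perp$. All of these are values at $v$ of covariants. So there are covariants whose values at $v(S)$ form a basis of $W^{G_v}$ for all $S\in\overline{\mathcal O}$. Expanding $F$ in these covariants gives bounded invariant Borel coefficients.

It remains to separate the $G$-orbits in a fibre of $\Gamma$. If $v^\perp$ contains a positive vector, the reflection in that vector fixes $v$ and has $(\chi_+,\chi_-)=(-1,1)$. If it does not and $p\geq1$, choose $A$ so that the first $p$ columns of $vA$ span a positive $p$-plane. For suitable $h$, the function $s_+(x)=\sigma_h^+(xA)$ is then a sign of type $+$ on $\Gamma^{-1}(\mathcal O)$. The same alternative holds for negative vectors and a sign $s_-$.

The $G$-orbits in a fibre are therefore separated by those signs that are defined. Both are defined only when $v^\perp=0$. In that case $s_+s_-$ is a $d\times d$ minor of $x$, which is an invariant polynomial, times a bounded function of $\Gamma$. Each coefficient is a combination of $1,s_+,s_-,s_+s_-$ with bounded functions of $\Gamma$. This proves the first assertion.

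Let $\mathcal E$ be the weakly closed span of the elementary scalars. The elements of $\cT_\tau(iI_r)$ are the distributions of type $\tau$ that are independent of $x_{r+1},\dots,x_n$. By Lemma~\ref{base} they are limits of the functions $\sigma^\tau_h$, or constants if $\tau=0$.

An isotropic subspace $I$ with $I\cap\R^n=0$ has the form $\{By+iy:y\in L\}$, where $L\subset\R^n$ is a subspace and $B$ is symmetric. It is thus the image of $iI_r$ under the stabilizer of $\R^n$, and so $\cT_\tau(I)\subset\mathcal E$. The condition $gI_r\cap\R^n=0$ holds for a dense set of $g\in\Mp$, and $g\mapsto gT$ is weakly continuous. Hence $\mathcal E$ contains every $\cT_\tau(I)$. Conversely, each elementary scalar lies in some $\cT_\tau(I)$. By \eqref{permute}, $\mathcal E$ is stable under $\Mp$.

Finally, \eqref{intertwine} gives $g(P\theta)=D(g\theta)$, where $D$ is an equivariant differential operator with polynomial coefficients. Such an operator is weakly continuous and sends elementary scalars to steerable functions of polynomial growth. Therefore $g(P\theta)\in D\mathcal E\subset\cC(W)$.
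\end{proof}

\subsection{No kernel is missing}

\begin{proposition}\label{density}
$\cC(W)=\cK(W)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{closure}, the claim is that steerable Borel functions of polynomial growth are weakly dense in $\cK(W)$. We prove this by induction on $n$, for all signatures and all $W$. It is trivial for $n=0$. Changing the sign of $\eta$ if necessary, we assume $p\leq q$. If $p=0$ the group is compact and averaging proves the claim, so let $p\geq1$.

\medskip\noindent\emph{Step 1. If $K\in\cK(W)$ and $h\in C_c^\infty(\R\setminus\{0\})$, then $h(\Gamma_{11})K\in\cC(W)$.}

Each component of $\{x_1\cdot x_1\neq0\}$ has the form $\R_+Ge$, where $e$ is plus or minus a coordinate vector. Let $K_1$ be the part of $h(\Gamma_{11})K$ over one component, and put $Y=\{x:x_1=te,\ t>0\}$. Choose $b(u)\in G$ with $b(u)e=u$, Borel in $u\in Ge$ and smooth on some open set. Taking a rotation times a boost, we can arrange $\|b(u)^{\pm1}\|\leq2|u|$.

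The slice $Y$ is transverse to the orbits. Hence $K_1$ restricts to a $G_e$-steerable distribution $K_Y$, and is recovered from it by steering:
\[
K_1(\varphi)=K_Y(\mathcal A\varphi),\qquad
\mathcal A\varphi=\kappa(t)\,t^{d-1}\int_{Ge}\big(b(u)^{-1}\varphi\big)\big|_Y\,du .
\]
Here $du$ is the invariant measure, and $\kappa\in C_c^\infty(\R_+)$ equals $1$ near the values of $t$ that occur in the support of $K_Y$. Testing with functions supported over a small patch of $u$ where $b$ is smooth shows that $K_Y$ is tempered. For $y\in Y$ with $t\in\mathrm{supp}\,\kappa$ we have $|u|\leq C|b(u)y|$ and $|y|\leq2|u|\,|b(u)y|$. Thus $\mathcal A$ is continuous between Schwartz spaces, and the formula holds for all Schwartz $\varphi$.

Now $Y$ is open in $\R^n\times(e^\perp)^{n-1}$, and $G_e=\SO^+(e^\perp)$ acts only on the second factor. Expand $K_Y$ in Hermite functions of the first factor and apply the induction hypothesis to the coefficients. This puts $K_Y$ in the weak closure of the $G_e$-steerable functions $F$ of polynomial growth. For each of these, $F\circ\mathcal A$ is the function obtained by steering $\kappa F$. It has polynomial growth by the bounds above. So $K_1\in\cC(W)$.

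\medskip
Let $\cN\subset\Theta_W$ be the annihilator of $\cC(W)$. It is a closed subrepresentation by Lemma~\ref{closure}. In Steps 2--4 we suppose that $\cN\neq0$.

\medskip\noindent\emph{Step 2. $\cN$ contains a $\tU(n)$-type of highest weight $\nu_1\geq\dots\geq\nu_n\geq0$.}

Let $K\in\cK(W)$ and let $\varphi$ represent an element of $\cN$. The function $t\mapsto K(e^{it\Gamma_{11}}\varphi)$ is $O((1+|t|)^N)$, with $N$ depending only on $K$. By Step~1 its Fourier transform is supported at $0$. It is therefore a polynomial of degree at most $N$, and $\Gamma_{11}^{N+1}K$ vanishes on $\cN$.

So the element $i\Gamma_{11}$ of $\mathfrak{sp}(2n,\R)$ acts locally nilpotently on the dual of $\cN$. The same holds for its conjugates under $\Mp$. These contain a basis of the Lie algebra, which is simple. By the Poincar\'e--Birkhoff--Witt theorem, a nonzero $\tU(n)$-finite functional on $\cN$ generates a finite-dimensional module $Z$. The space $\cN$ maps onto $Z^*$. A highest weight of this $\mathfrak{sp}(2n,\CC)$-module satisfies the stated inequalities, and it is also the highest weight of a $\tU(n)$-type.

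\medskip\noindent\emph{Step 3. Put $m=\min(n,p)$. Some nonzero element of $\cN$ is represented by
\begin{equation}\label{gaussian}
\varphi(x)=f(x'_1,\dots,x'_m)\,e^{-|x|^2/2},
\end{equation}
where $f$ is a $G_c$-equivariant polynomial with values in $W^*$.}

By Lemma~\ref{finite}, a highest weight vector from Step~2 lifts to a highest weight vector in $\CC[z',z'']\otimes W^*$. Its weight for the natural action of $\mathrm U(n)$ is $\alpha$, where
\[
\alpha_j=\nu_j+\tfrac12(q-p)\geq0 .
\]
This type is therefore contained in a tensor power of $\CC^n$. By the first fundamental theorem for $\GL_n$, the lift is a sum of polynomials in $z'z''^T$ times highest weight vectors of weight $\alpha$ in $\CC[z']\otimes W^*$.

By \eqref{boost}, a term containing an entry of $z'z''^T$ has the same class in $\Theta_W$ as a vector of lower degree. That vector is again of highest weight $\alpha$, since $G$ commutes with $\Mp$. Repeating this, we reach a representative in $\CC[z']\otimes W^*$. As $z'$ has $p$ rows, $\alpha_j=0$ for $j>p$, so only the first $m$ columns occur. Averaging over $G_c$ gives \eqref{gaussian}.

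\medskip\noindent\emph{Step 4. We reach a contradiction if $n\geq p$, or if $W$ is trivial.}

Let $f_0\neq0$ be the top homogeneous part of $f$, of degree $N$. Let $F$ be a continuous steerable function on $\{x\in E^m:\Gamma(x)>0\}$. Assume that it is homogeneous of degree zero and has polynomial growth when $\Gamma$ stays in a compact subset of $\Omega_m$. By Lemma~\ref{closure}, $\varphi$ annihilates $h(\Gamma)F$ for every $h\in C_c^\infty(\Omega_m)$.

Integrate out $x_{m+1},\dots,x_n$ and use polar coordinates $x'=kA^{1/2}$, where $k$ is a $p\times m$ matrix with orthonormal columns. For every $S\in\Omega_m$ we obtain
\[
\int dx''\,e^{-|x''|^2}(\det A)^{\frac{p-m-1}{2}}\int dk\,\big\langle F(kA^{1/2},x''),f(kA^{1/2})\big\rangle=0,\qquad A=S+x''^Tx''.
\]
Replace $S$ by $t^2S$, divide by $t^{N+m(p-m-1)}$, and let $t\to\infty$. The rescaled argument $(kA^{1/2}/t,\,x''/t)$ of $F$ has Gram matrix $S$, so dominated convergence applies. It gives
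\begin{equation}\label{laplace}
\int dk\,\big\langle F(kS^{1/2},0),f_0(kS^{1/2})\big\rangle=0 .
\end{equation}

Suppose that $n\geq p$, so that $m=p$. The group $G$ is transitive on positive $p$-planes, with stabilizer $G_c$. Every $x$ with $\Gamma(x)>0$ is thus $g(y,0)$ with $y\in\GL_p(\R)$, and we may define
\[
F(g(y,0))=|y|^{-N}\rho(g)\,f_0(y)^\dagger .
\]
Here $\dagger:W^*\to W$ is the antilinear map given by a $G_c$-invariant inner product. The growth condition holds because $y^Ty=\Gamma(x)$ and $\|g\|\leq2|xy^{-1}|$. Now \eqref{laplace} says that the integral of $|f_0(kS^{1/2})|^2$ vanishes for all $S$. Hence $f_0=0$, a contradiction.

Suppose instead that $n<p$ and $W=\CC$, and take $F=1$. The group $\SO(p)$ is transitive on the matrices $k$, so the integrand in \eqref{laplace} is constant. Again $f_0=0$.

\medskip\noindent\emph{Step 5. The remaining case: $n<p$ and arbitrary $W$.}

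Here $d\geq4$ and $n<d/2$. We may take $W$ irreducible, of highest weight $\lambda$, and use induction on $\sum|\lambda_i|$. Step~4 covers $\lambda=0$. Otherwise let $\lambda_l$ be the last nonzero entry, so that $l\leq d/2$. Moving it one unit towards zero gives the highest weight of a summand $W'\subset E_\CC\otimes W$. Let $\Pi$ be the equivariant projection onto $W'$, and let $\iota$ denote contraction with the factor $E_\CC$. We claim that every steerable $K$ satisfies
\begin{equation}\label{lowering}
\sum_{j=1}^n\Big(\iota(x_j)\,\Pi(\nabla_j\otimes K)-\iota(\nabla_j)\,\Pi(x_j\otimes K)\Big)
=\big(|\lambda_l|+d-1-l-n\big)\frac{\dim W'}{\dim W}\,K .
\end{equation}

Write $\Pi(e_\nu\otimes w)=e_\mu\otimes\Pi^\mu_\nu w$, with summation over repeated indices. The left side is $\Pi^\mu_\nu(L_\mu{}^\nu-n\delta_\mu^\nu)K$, where
\[
L_\mu{}^\nu=\sum_j\big(x_{j\mu}\nabla_j^\nu-x_j^\nu\nabla_{j\mu}\big).
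\]
This is the vector field of a generator $J_\mu{}^\nu$ of $G$, so $L_\mu{}^\nu K=\rho(J_\mu{}^\nu)K$. The left side is therefore the partial trace over $E_\CC$ of $\Pi(\mathcal B-n)$, applied to $K$, where $\mathcal B(e_\mu\otimes w)=e_\nu\otimes\rho(J_\mu{}^\nu)w$.

The operator $\mathcal B$ is the conformal weight operator of \cite{Fe}. On $W'$ it equals $\frac12(c_W+c_E-c_{W'})$, where $c_W=\sum_i\lambda_i(\lambda_i+d-2i)$ is the Casimir eigenvalue. This value is $|\lambda_l|+d-1-l$. By Schur's lemma the partial trace of $\Pi$ is $\dim W'/\dim W$, and \eqref{lowering} follows.

The constant in \eqref{lowering} is positive, since $|\lambda_l|+d-1-l\geq d/2>n$. By induction, $\Pi(\nabla_j\otimes K)$ and $\Pi(x_j\otimes K)$ lie in $\cC(W')$. The operators $\iota(x_j)$ and $\iota(\nabla_j)$ send each $P\theta$ to a steerable function of polynomial growth, so they map $\cC(W')$ into $\cC(W)$. Hence $K\in\cC(W)$.
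\end{proof}

\subsection{A chain rule}

The gradient of a smooth function of $\Gamma$ is a combination of the vectors $x_j$ with invariant coefficients. We need the same statement for distributions. Taking limits is not enough, because the coefficients need not converge.

\begin{proposition}\label{chain}
For $T\in\cI_\tau$ and $1\leq i\leq n$ there are $T_1,\dots,T_n\in\cI_\tau$ such that $\nabla_iT=\sum_jx_jT_j$.
\end{proposition}

\begin{proof}
We drop the index $\tau$ and let $\varphi$ range over $\cS(X,E_\CC)$. Consider a smooth $\Sigma_r$-valued function on a compact manifold that depends linearly on $\varphi$. Call it \emph{controlled} if each of its seminorms is bounded by some continuous seminorm of $(R(x_j\cdot\varphi))_{j\leq n}$. By Hahn--Banach, it suffices to prove that $R(Q_\ell\cdot\varphi)$ is controlled for every $\ell\in\CC^n$.

Put $V(k,\ell)=M(Q_\ell\cdot\omega(k)\varphi)$. This is real-linear in $\ell$, and by \eqref{intertwine}
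\[
R(Q_\ell\cdot\varphi)(k)=V(k,k\ell).
\]
In particular the functions $V(k,k\be_j)$ are controlled. We also have
\begin{equation}\label{relations}
V(k,\be_j)=0\quad(j>r),\qquad\quad V(k,i\be_j)=\sum_{l\leq r}\partial_{jl}V(k,\be_l)\quad(j\leq r),
\end{equation}
where $\partial_{jl}$ is a constant multiple of $\partial/\partial S_{jl}$. The first relation holds because $M$ sets $x_j=0$. The second follows from \eqref{defM} by integration by parts and the ordinary chain rule for $\sigma_h^\pm$. The operators $\partial_{jl}$ are continuous on $\Sigma_r$.

If $r=n$, these relations show that $V(1,\ell)$ is controlled for all $\ell$. In this case $\tU(n)\subset H_n$ acts smoothly on $\Sigma_n$ and $R(Q_\ell\cdot\varphi)(k)=k\cdot V(1,\ell)$, so we are done.

Let $r<n$. Let $\tU(r)$ and $\tU(n-r)$ be the preimages in $\tU(n)$ of the unitary groups of the first $r$ and the last $n-r$ coordinates, with the convention $\tU(0)=\{1\}$. Embed $\SO(n)$ by $a\mapsto(a,1)$. We first work on the compact connected manifold
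\[
Y=\SO(n)\times\tU(n-r)\times\SO(n),\qquad k=aub\quad\text{for }(a,u,b)\in Y .
\]
The functions $V(k,au\be_j)$ are controlled on $Y$, since $au\be_j=kb^{-1}\be_j$ and $b$ is real. We deduce the other directions in three moves.
\begin{enumerate}
\item For $j\leq r$ we have $au\be_j=a\be_j$. The vectors $a\be_1,\dots,a\be_r,\be_{r+1},\dots,\be_n$ lie in $\R^n$ and form a basis when $a=1$. By Cramer's rule and \eqref{relations}, each $V(k,\be_l)$ times a nonzero analytic function is controlled. By (B), each $V(k,\be_l)$ is controlled.
\item By \eqref{relations}, $V(k,i\be_j)$ is controlled for $j\leq r$.
\item The vectors $\be_l$ $(l\leq n)$, $i\be_j$ $(j\leq r)$ and $au\be_j$ $(j>r)$ form a real basis of $\CC^n$ when $a=1$ and $u$ is multiplication by $i$. Cramer's rule and (B) show that $V(k,\ell)$ is controlled on $Y$ for all $\ell$.
\end{enumerate}

The group $\tU(r)\subset H_r$ acts smoothly on $\Sigma_r$, and
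\[
R(Q_\ell\cdot\varphi)(ck)=c\cdot V(k,k\ell),\qquad c\in\tU(r).
\]
So the pullback of $R(Q_\ell\cdot\varphi)$ by the analytic map $\pi:\tU(r)\times Y\to\tU(n)$, $\pi(c,a,u,b)=caub$, is controlled. By the second part of (B), it remains to show that $\pi$ is onto.

Let $k\in\mathrm U(n)$. The symplectic orthogonal of $I_r$ is $\CC^r\oplus I_r$. Its intersection with the Lagrangian $k\R^n$ projects onto a Lagrangian of $\CC^r$, which equals $c\R^r$ for some $c\in\mathrm U(r)$. Then $c^{-1}k\R^n\cap\R^n$ has dimension at least $r$. Thus $c^{-1}k$ carries some real orthonormal $r$-frame to another one. As $r<n$, there are $a,b\in\SO(n)$ such that $a^{-1}c^{-1}kb^{-1}$ fixes $\be_1,\dots,\be_r$, and hence lies in $\mathrm U(n-r)$. Both lifts of $k$ are attained because $(1,-1)\in\tU(n-r)$.
\end{proof}

\subsection{From limits to finite sums}

\begin{proof}[Proof of Theorem~\ref{thmC}]
Every distribution \eqref{general} is steerable. For the converse, let $\mathcal D_N$ be the space of $G$-equivariant differential operators $\cS(X,W^*)\to\cS(X)$ that are polynomials of degree at most $N$ in $x$ and $\nabla$. It is finite-dimensional, and $\Mp$ acts on it by conjugation. Consider the continuous intertwiner
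\[
\Psi_N:\Theta_W\longrightarrow\bigoplus_\tau\mathrm{Hom}(\mathcal D_N,\mathcal V_\tau),\qquad \Psi_N(\varphi)(D)=\big(R_\tau D\varphi\big)_\tau .
\]

Suppose that $\varphi$ lies in the kernel of every $\Psi_N$. For each covariant $P$, the function $\langle P,\varphi\rangle$ is then annihilated by all the spaces $g\cT_\tau(I_r)$, and so by all elementary scalars. Proposition~\ref{density} gives $\varphi=0$ in $\Theta_W$. The kernels of the $\Psi_N$ thus form a decreasing sequence of closed subrepresentations with zero intersection. By Lemma~\ref{finite} and (C), some $\Psi_N$ is injective, and it is a topological embedding.

By Hahn--Banach, every $K\in\cK(W)$ is now a finite sum
\[
K(\varphi)=\sum_bT_b(D_b\varphi),\qquad D_b\in\mathcal D_N,\quad T_b\in\cI:=\sum_\tau\cI_\tau .
\]
By Proposition~\ref{chain} and the Leibniz rule, the space $\CC[X]\,\cI$ is stable under differentiation. Hence $K$ lies in the image of the multiplication map
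\[
(\CC[X]\otimes W)\otimes\cI\longrightarrow\cS'(X,W).
\]
This map is $G$-equivariant, and its domain is a sum of irreducible finite-dimensional representations. The invariant vector $K$ therefore has an invariant preimage. Since $G$ acts trivially on $\cI$, this expresses $K$ as a finite sum of covariants times elements of $\cI$.

Finally, each $i\Gamma_{jl}$ belongs to the Lie algebra of $\Mp$, which acts continuously on $\mathcal V_\tau$. So $\cI$ is stable under multiplication by polynomials in $\Gamma$, and the covariants can be taken to be $P_1,\dots,P_s$.
\end{proof}

To remove the assumption of temperedness we use vectors of minimal length, as in \cite{RS}.

\begin{lemma}\label{cutoff}
If $K$ is any steerable distribution and $h\in C_c^\infty(\Sym_n)$, then $h(\Gamma)K$ is tempered.
\end{lemma}

\begin{proof}
Let $Z$ be the inverse image under $\Gamma$ of a closed ball containing the support of $h$. For $x\in Z$, let $y$ be a point of least norm in $\overline{Gx}$. Differentiating along boosts gives $y'y''^T=0$. The matrices $y'^Ty'$ and $y''^Ty''$ are then the positive and negative parts of $\Gamma(x)$, so $|y|^2$ is the trace norm of $\Gamma(x)$. Hence there is a radius $\varrho$ such that every orbit in $Z$ meets the ball $|x|<\varrho$.

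The function $x\mapsto\inf\{\|g\|:g\in G,\ |gx|<\varrho\}$ is semialgebraic and upper semicontinuous on the closed set $Z$. It is therefore bounded by $C(1+|x|)^N$ for some $C,N$. Note also that $\|g^{-1}\|=\|g\|$. So, for a small $c>0$, the ball of radius $c(1+|x|)^{-N}$ about $x\in Z$ is carried into a fixed compact set by a group element of polynomial size.

On that compact set $h(\Gamma)K$ has finite order. By \eqref{constraint} it has the same order on each of the small balls, with a constant that grows polynomially in $|x|$. Each shell $2^j\leq1+|x|\leq2^{j+1}$ has a partition of unity at this scale whose number of terms and derivatives are bounded by powers of $2^j$. Summing gives a bound by a Schwartz seminorm.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thmA} and~\ref{thmB}]
The tempered statements follow from Proposition~\ref{density} and Theorem~\ref{thmC}. Let $K$ be any steerable distribution. Choose a locally finite family $h_i\in C_c^\infty(\Sym_n)$ with $\sum_ih_i^2=1$. By Lemma~\ref{cutoff} we can write $h_i(\Gamma)K=\sum_aP_aT_{a,i}$. Then \eqref{decomposition} holds with the locally finite sums $T_a=\sum_ih_i(\Gamma)T_{a,i}$.

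Now let $\varphi$ have compact support and be annihilated by all $K_{v,w}$. By \eqref{product} and Fubini's theorem, $\varphi$ is annihilated by every $P\theta$, and hence by every tempered steerable kernel. If $h=1$ near $\Gamma(\mathrm{supp}\,\varphi)$, then $K(\varphi)=(h(\Gamma)K)(\varphi)=0$. Hahn--Banach completes the proof.
\end{proof}

\section{Examples}

In this section $E$ is four-dimensional Minkowski space.

\subsection{Linear layers}

For $n=1$, Theorem~\ref{thmB} recovers the decomposition of \cite{OT}. For instance, every layer from four-vectors to four-vectors has kernel
\[
K^\mu{}_\nu=\delta^\mu_\nu\,T_1+x^\mu x_\nu\,T_2 .
\]
Taking $T_1$ and $T_2$ proportional to the invariant measure on a mass hyperboloid gives the spin $0$ and spin $1$ projectors of \cite{Garbarz}. Kernels on the light cone and differential operators need no further tensor structure. The massless transverse projector of \cite{Garbarz} depends on an auxiliary null vector and satisfies \eqref{constraint} only up to gauge terms, so it is not a kernel in our sense.

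The simplest instance of Theorem~\ref{thmA} is the Fresnel limit
\[
\delta(x)=\lim_{t\to+\infty}i\,(t/\pi)^2\,e^{itx^2}.
\]
More generally, for generic $k$ the functional $\psi\mapsto R_0\psi(k)$ is a multiple of some $e^{i\tr B\Gamma}$. The terms with $\tau=0$ in \eqref{general} can thus be read as a Schwinger parameter representation, with the space of parameters $B$ compactified.

\subsection{Bilinear and trilinear layers}

Take $n=2$ and scalar inputs. The general kernels with a vector output and with a rank two output are
\begin{align*}
K^\mu&=x_1^\mu\,T_1+x_2^\mu\,T_2,\\
K^{\mu\nu}&=\eta^{\mu\nu}\,T_0+\sum_{i,j=1}^2x_i^\mu x_j^\nu\,T_{ij}+\epsilon^{\mu\nu\alpha\beta}x_{1\alpha}x_{2\beta}\,T_* ,
\end{align*}
with invariant coefficients. These are identities of distributions on all of $E^2$. They remain valid across the configurations where $x_1$ and $x_2$ are parallel or span a null plane. In the tempered case the coefficients can be built from the types $0$ and $+$.

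For $n=3$ the type $-$ appears. An example is
\[
K^\mu=\epsilon^{\mu\alpha\beta\gamma}x_{1\alpha}x_{2\beta}x_{3\gamma}\;\sgn\det(\vec x_1,\vec x_2,\vec x_3)\;h(-\Gamma),\qquad h\in C_c^\infty(\Omega_3).
\]
Up to a function of $\Gamma$, this is the future-directed unit normal to the spacelike hyperplane spanned by the three vectors.

\subsection{Spinor variables}

Theorems~\ref{thmA} and~\ref{thmB} depend on the variables being vectors. Let $\mathrm{SL}(2,\CC)$ act on pairs $(\psi_1,\psi_2)\in\CC^2\times\CC^2$. The generic orbits are the sets $\det(\psi_1,\psi_2)=c\neq0$. They are closed and have trivial stabilizer.

Every steered scalar kernel on these orbits is invariant under $(\psi_1,\psi_2)\mapsto(\psi_2,-\psi_1)$. The $\mathrm{SL}(2,\CC)$-invariant distribution $\delta(\psi_2)$ is not. So density fails.

Next consider the spinor-valued steerable kernel
\[
K^A=\epsilon^{AB}\frac{\partial}{\partial\psi_2^B}\,\delta(\psi_2).
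\]
The covariants of this type are generated by $\psi_1$ and $\psi_2$ over the invariant polynomials. Suppose that $K=\psi_1T_1+\psi_2T_2$ with invariant $T_1,T_2$. The slice $\psi_1=(1,0)$, $\psi_2=(a,b)$ is transverse to the orbits, so we may restrict to it. The second component of the equation becomes
\[
b\,T_2=-\partial_a\delta(a,b).
\]
The stabilizer of $\psi_1$ acts by $(a,b)\mapsto(a+tb,b)$, $t\in\CC$, which forces $b\,\partial_aT_2=0$. Together these give $\partial_a^2\delta=0$, which is false. So the decomposition fails as well.

\section{Conclusions}

For $\SO^+(p,q)$ acting on any number of vectors, with any finite-dimensional tensor type, steering along regular orbits reaches every distributional kernel in the limit. Each kernel is an exact finite combination of the polynomial tensor structures, and \eqref{general} parametrizes all the tempered ones. An architecture that uses these tensor structures with sufficiently general invariant coefficients therefore loses no equivariant multilinear layer, even though it never solves the constraint on a null orbit.

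The results have some limits. The coefficients in \eqref{decomposition} and \eqref{general} are not unique in general, and our proof does not give an algorithm for computing them from $K$. The approximation is weak and comes with no rate. We have also not shown that a support condition on $K$, such as causality, can be imposed on the coefficients.

\end{document}
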